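\documentclass{article}
\usepackage{amsmath,amssymb,latexsym}

\newcommand{\mcb}{\mathcal{B}}
\newcommand{\mcst}{\mathcal{T}_{<}}
\newcommand{\AGR}{\mathit{AGR}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{lem}{Lemma}[prop]
\newenvironment{pf}{\trivlist\item[\hskip\labelsep{\bf Proof:}]}
  {\hfill\rule{2mm}{2mm}\endtrivlist}

\begin{document}

\title{Fusing Conflicting Beliefs Without Losing Agreement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The belief fusion of Maynard-Reid II and Lehmann does not depend on
the order in which agents report, but it can turn an opinion that two
agents share into a conflict. We ask which order-independent operators
keep every shared verdict on a pair of worlds, strict or tied. For any
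finite set of source types, we show that a language-independent
operator does so iff it orders the worlds lexicographically by sums of
scores, where infinite scores are allowed and end the comparison.
Under two further conditions, agnosticism is exactly a finite tie and
conflict an infinite one. If agents have finitely many states, each
world simply receives the most extreme score that any source gives it.
For finitely many states and equally credible strict rankings of
$n\geq2$ worlds, neutrality can replace language independence. Up to
verdicts, exactly $2^{n-2}$ such rules leave a lone ranking unchanged,
and we find the exact number of states they need. Finally, a neutral,
commutative, associative operation on bare generalized belief states
that keeps shared strict opinions exists iff there are at most six
worlds.
\end{abstract}

\section{Introduction}

We study agents that pool their beliefs in whatever order their
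reports happen to arrive. Maynard-Reid II and Lehmann~\cite{ML02} gave
a framework for this setting. Their belief states separate conflict
from agnosticism, and their agents carry a finite {\em pedigree} that
makes fusion idempotent, commutative, and associative. They note that
their operator gives up the original Pareto principle: two agents may
each hold, without any conflict, that $x$ is more likely than $y$, and
yet be in conflict about it once they are fused. This raises three
problems: (1) Describing the order-independent operators that keep
whatever two agents agree on; (2) Deciding which of them need only a
finite pedigree; and (3) Finding how small the pedigree can be, and
whether it can be dropped.

To see why the first problem matters, imagine a water utility that has
lost pressure. The cause is the pump, the valve, or a faulty gauge.
One crew finds them likely in that order. A second crew suspects the
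gauge first, then the pump, then the valve. Both would inspect the
pump before the valve. Their opinions together contain a cycle,
however, and the fused belief state is in conflict about every pair. A
dispatcher who has heard from both crews has lost the one
recommendation on which they agreed.

We require that fusion keep any verdict on a pair of worlds, strict or
tied, that both agents share. We make no assumption of independence of
irrelevant alternatives, and the sources report no numbers.
Nevertheless, numbers are forced on us. If there are finitely many
types of sources, and splitting worlds into indistinguishable copies
changes nothing, then the operator must add up scores and compare the
totals lexicographically (Proposition~\ref{prop-main}). Unlike in the
classical theory of scoring rules, scores may be infinite, and a tie
at infinity is final. So there are two kinds of ties, and under
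natural conditions they are the agnosticism and the conflict
of~\cite{ML02} (Proposition~\ref{prop-conflict}).

The second problem arises because totals grow with the number of
sources. Among the operators just described, those with finitely many
states are the ones in which the most extreme score wins
(Proposition~\ref{prop-finite}). For equally credible strict rankings,
this conclusion holds on a single fixed set of worlds, provided that
the worlds are treated alike and a lone ranking is left unchanged
(Proposition~\ref{prop-fixed}). We also show that the loss of the
Pareto principle in~\cite{ML02} could not have been avoided. With four
or more worlds, no finite-state fusion that treats the worlds alike
can both keep shared strict opinions and let a less credible source
refine a more credible one (Proposition~\ref{prop-forced}).

For the third problem, we count the states that the rules for strict
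rankings need (Proposition~\ref{prop-size}). It follows that an
order-independent fusion that treats the worlds alike and keeps shared
strict opinions can do without a pedigree only up to six worlds, or up
to three if belief states are conflict-free. Both bounds are attained
(Proposition~\ref{prop-bare}).

We first fix definitions and review the related results in Social
Choice. We then introduce scored belief states and give the
representation theorem, before turning to finite pedigrees. All proofs
are in Appendix~\ref{app-proofs}.

\section{Preliminaries}

Sets of worlds are finite and non-empty throughout.

\begin{defn}
A {\em (generalized) belief state} over $W$ is a transitive relation
$\prec$ over $W$ that is {\em modular}: $x\prec y$ implies $x\prec z$
or $z\prec y$. The set of belief states over $W$ is $\mcb(W)$.
\end{defn}

\begin{prop}\label{prop-rep}
{\rm \cite[Proposition 7]{ML02}} A relation $\prec$ is a belief state
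iff $W$ has a partition $\langle W_1,\ldots,W_k\rangle$ such that
$\prec$ is either full or empty on each $W_i$ and, for $x\in W_i$ and
$y\in W_j$ with $i\neq j$, $x\prec y$ iff $i<j$.
\end{prop}

We call the $W_i$ the {\em levels}. A level is {\em conflicted} if
$\prec$ is full on it and {\em agnostic} otherwise. The
{\em conflict-free} states, those with no conflicted level, are the
strict versions of total pre-orders. They form the set $\mcst(W)$. A
{\em strict ranking} is a conflict-free state whose levels are
singletons.

\begin{defn}
The {\em verdict} of a belief state on worlds $x,y$ is $x<y$ if $x$
lies on an earlier level than $y$, is $y<x$ in the opposite case, and
is a {\em tie}, $x\approx y$, if they lie on the same level. The
{\em status} of the pair is its verdict together with, for a tie,
whether the level is conflicted or agnostic. We allow $x=y$.
\end{defn}

Thus $x<y$ says that $x$ is more likely than $y$ and that this opinion
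is uncontested.

\begin{defn}
A {\em source} is a belief state together with a {\em rank}, taken
from a totally ordered set. Its {\em type} consists of its rank, its
number of levels, and the list of which levels are conflicted. A
{\em cell} is a type together with the index of one of its levels. A
{\em profile} is a finite non-empty multiset of sources over a common
$W$. We write $P+Q$ for the union of multisets.
\end{defn}

We fix an arbitrary finite, non-empty set of admissible types, and let
$C$ be the set of their cells. For instance, we may admit finitely
many ranks and all belief states with at most a given number of
levels. A source over $W$ is then the same thing as a map $s:W\to C$
whose image is the set of cells of one type. Two informants with the
same belief state and rank are two copies of one source.

\begin{defn}
An {\em operator over $W$} assigns a belief state $F(P)\in\mcb(W)$ to
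each profile $P$ over $W$. An {\em operator} does so for every $W$.

A {\em fusion scheme} over $W$ is a set $M$ of states with a
commutative and associative operation $\oplus$, a state $[s]$ for each
source $s$, and a map $\beta:M\to\mcb(W)$. Writing $[P]$ for the
$\oplus$-sum of the $[s]$ with $s\in P$, the scheme {\em computes} the
operator $P\mapsto\beta([P])$. It is {\em finite} if $M$ is finite and
{\em idempotent} if $a\oplus a=a$ for all $a\in M$.
\end{defn}

A state is a belief state with a pedigree, and we place no restriction
on what the pedigree contains. Every operator is computed by some
scheme, since an agent may store its whole profile. A scheme is finite
when its storage does not grow with the number of sources.

If $h:W'\to W$ is onto, a source $s$ over $W$ {\em pulls back} to the
source $s\circ h$ over $W'$, which has the same type. Profiles pull
back source by source, and a belief state $\prec$ pulls back to
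$\{(x,y):h(x)\prec h(y)\}$. This is what happens when the language
acquires a variable that no source mentions.

\begin{defn}
We consider the following conditions on $F$.
\begin{itemize}
\item {\em Pareto}: If $x<y$ in $F(P)$ and in $F(Q)$, then $x<y$ in
$F(P+Q)$.
\item {\em Agreement}: If $F(P)$ and $F(Q)$ give the same verdict on
$x,y$, then $F(P+Q)$ gives that verdict.
\item {\em Neutrality}: $F$ commutes with permutations of $W$.
\item {\em Language Independence}: $F$ commutes with pulling back
along every onto map.
\item {\em Faithfulness}: $F(\{s\})$ has the same verdicts as $s$.
\end{itemize}
\end{defn}

Agreement implies Pareto, and language independence implies
neutrality.

The operator $\AGR$ of~\cite{ML02} collects each pair $(x,y)$ that
belongs to some source and on which all sources of higher rank are
agnostic, and then takes the transitive closure. When the sources have
distinct ranks, the closure adds nothing~\cite[Proposition 16]{ML02},
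so lower sources just {\em refine} higher ones. $\AGR$ is faithful and
language independent. The pedigreed belief states of~\cite{ML02},
which develop those of~\cite{MS01}, form a finite idempotent scheme
that computes it.

\begin{exmp}\label{ex-water}
Let $a,b,c$ be the worlds in which the pump, the valve, and the gauge
have failed. The two crews have equal rank and report $a<b<c$ and
$c<a<b$. Since $a\prec b\prec c\prec a$ in the union, $\AGR$ returns
the full relation. It therefore violates Pareto on $a,b$.
\end{exmp}

\section{Agreement in Social Choice}

Impossibility theorems for plausibility orders in the style of
Arrow~\cite{Arrow63}, such as those of~\cite{EG17,MP17}, rest on an
independence condition. Our conditions belong instead to the study of
variable electorates. Smith~\cite{Smith73} showed that the anonymous,
neutral, and {\em separable} rules for aggregating strict rankings are
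the lexicographic compositions of scoring rules. Young~\cite{Young75}
proved the counterpart for choosing winners, and
Myerson~\cite{Myerson95} and Pivato~\cite{Pivato13} extended the
approach to general ballots. We borrow two techniques from this
tradition: adding permuted copies of a profile, and separating convex
cones.

Separability is agreement with one more clause: a tie in one group and
a strict verdict in the other must yield the strict verdict. This is
the very clause that~\cite{ML02} gives reason to doubt. A group with
no opinion may follow a newcomer, but a divided group need not.

Rules that violate the clause have been characterized one at a time.
The closest work is that of Congar and Merlin~\cite{CM12}, who
characterize the rule that orders alternatives by their worst
position. They use neutrality, insensitivity to duplicated ballots,
unanimity, a weak form of separability, and an axiom called top
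invariance. Exchanging the last for bottom invariance gives the rule
of the best position. Agreement is a weak separability condition of
this kind, and we claim no novelty for it. Our contribution is to find
all the rules when no invariance axiom singles out one end of the
ranking.

There is a parallel division in decision theory. Hausner's
lexicographic utilities~\cite{Hausner54} let a minor consideration
break a tie, whereas Lehmann's qualitative utilities~\cite{Lehmann01}
let a major consideration hide the minor ones. Lehmann describes the
two as orthogonal. Our representation interleaves stages of both
kinds.

One might hope to repair Example~\ref{ex-water} by changing only the
way $\AGR$ treats sources of equal rank. With a finite pedigree this
is impossible:

\begin{prop}\label{prop-forced}
Suppose $|W|\geq4$ and all conflict-free states over $W$ are
admissible at each of two ranks. No neutral operator over $W$ that is
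computed by a finite scheme both satisfies Pareto and has the verdicts
of $\AGR$ on all profiles of two conflict-free sources of different
ranks.
\end{prop}

So we must give up either finiteness or refinement. The next section
allows arbitrary pedigrees, and the one after it returns to finite
ones.

\section{Scored Belief States}

\subsection{Scoring systems}

As with Spohn's ranking functions~\cite{Spohn88}, lower scores mean
greater likelihood.

\begin{defn}
A {\em score function} is a map from $C$ to $\R\cup\{+\infty\}$ or a
map from $C$ to $\R\cup\{-\infty\}$. A {\em scoring system} is a
finite, possibly empty, sequence $u=(u_1,\ldots,u_k)$ of score
functions. In a profile $P$, the $i$th {\em total} of a world $x$ is
\[
  U_i(x)=\sum_{s\in P}u_i(s(x)).
\]
The {\em score vector} of $x$ is $(U_1(x),\ldots,U_k(x))$, cut off
after its first infinite entry if it has one. In $F_u(P)$, $x\prec y$
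iff the score vector of $x$ is lexicographically smaller than that of
$y$, or the two are equal and end in an infinite entry.
\end{defn}

No score vector is a proper prefix of another, so $F_u(P)$ is a belief
state by Proposition~\ref{prop-rep}. Clearly $F_u$ is language
independent. An agent can compute it by storing the totals and adding
them at each fusion. Our main result is that there is no other
language-independent way to preserve agreement:

\begin{prop}\label{prop-main}
For any finite set of admissible types, a language-independent
operator satisfies agreement iff it has the same verdicts as $F_u$ for
some scoring system $u$.
\end{prop}

A single system serves for all sets of worlds and all numbers of
sources.

\subsection{Discussion}

Compared with Smith's theorem, Proposition~\ref{prop-main} weakens
separability to agreement, but it strengthens neutrality to language
independence. Neutrality alone would not be enough:

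\begin{exmp}\label{ex-majority}
For strict rankings of $\{a,b,c\}$, order the worlds by the sum of
their positions, and break ties in favor of a world that more than
half of the sources put first. This operator is neutral and faithful.
It satisfies agreement, because having a majority and lacking one are
each preserved when profiles are added.

Let $E$ contain each of the six rankings once. Let $P$ consist of $E$,
six more copies of $a<b<c$, and three more copies of $b<c<a$. The sums
for $a$ and $b$ are equal, and $a$ is first in $8$ of the $15$
sources, so $a<b$. In $P+E$ no world has a majority, so $a\approx b$.
No scoring system behaves in this way. In $P$ every world already
occupies every position, so each total either is infinite for all
worlds or changes by the same real number for all worlds when $E$ is
added.
\end{exmp}

Proposition~\ref{prop-main} concerns verdicts, and does not say which
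ties are conflicts. The following conditions express the idea that
agnosticism yields to a newcomer, while a shared conflict remains.

\begin{defn}
$F$ satisfies {\em deference} if, whenever $F(P)$ is agnostic on
$x,y$, the pair has the same status in $F(P+Q)$ as in $F(Q)$. It
satisfies {\em persistence} if a pair that is in conflict in $F(P)$
and in $F(Q)$ is in conflict in $F(P+Q)$.
\end{defn}

\begin{prop}\label{prop-conflict}
A language-independent operator satisfies Pareto, deference, and
persistence iff it equals $F_u$ for some scoring system $u$.
\end{prop}

Under these conditions, then, agnosticism is a finite tie and conflict
is an infinite one. The conditions have a price. A finite sum of
finite scores is finite, so such an operator passes conflicts on but
never creates them out of disagreement.

\subsection{Refinement, revisited}

Once totals may grow, the obstacle of Proposition~\ref{prop-forced}
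disappears. For a rank $r$, let $b_r$ give each cell of rank $r$ the
index of its level, and let $d_r$ give $+\infty$ to each cell of rank
$r$ whose level is conflicted. Both functions are $0$ on all other
cells.

\begin{prop}\label{prop-refine}
Let $u$ list $b_r,d_r$ for each rank $r$, from the highest rank to the
lowest. Then $F_u$ satisfies agreement, and $F_u(P)=\AGR(P)$ whenever
the sources in $P$ have distinct ranks.
\end{prop}

\begin{exmp}
In Example~\ref{ex-water}, this system gives $a,b,c$ the totals
$3,5,4$ for the crews' rank. The dispatcher obtains $a<c<b$ and sends
someone to the pump.
\end{exmp}

\section{Fusion with Finite Pedigrees}

\subsection{Extreme scores}

\begin{defn}
Let $w:C\to\Z$ be such that $w(c)=-w(d)$ only if both are $0$. The
{\em extreme-score rule} of $w$ gives each world $x$ the number of
greatest absolute value among the $w(s(x))$, $s\in P$. It puts
$x\prec y$ iff $x$ receives a smaller number than $y$.
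\end{defn}

Taking the more extreme of two numbers is a known generalization of
minimum and maximum, called an idempotent uninorm~\cite{CD84,CDM18}.
That literature starts from an operation on a given scale. Here the
scale, and the fact that fusion acts on each world separately, are
conclusions.

\begin{prop}\label{prop-finite}
Every extreme-score rule is language independent and satisfies
agreement. If $F$ is any operator with these two properties, the
following are equivalent:
\begin{enumerate}
\item Over each $W$, some idempotent scheme computes the verdicts of
$F$.
\item Over each $W$, some finite scheme computes the verdicts of $F$.
\item $F$ has the verdicts of an extreme-score rule.
\end{enumerate}
\end{prop}

\subsection{Strict rankings of a fixed set of worlds}

Now fix $W$ with $n\geq2$ worlds, and admit only strict rankings of a
single rank. The cells are the positions $1,\ldots,n$. For finite
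schemes, operators like that of Example~\ref{ex-majority} do not
arise, and we can do without language independence.

\begin{prop}\label{prop-fixed}
For strict rankings of one rank over $n\geq2$ worlds, every neutral,
faithful operator that satisfies agreement and is computed by a finite
scheme has the verdicts of an extreme-score rule with
$w(1)<\cdots<w(n)$. Each such rule has these properties. Up to
verdicts, there are exactly $2^{n-2}$ of them.
\end{prop}

The two rules of Congar and Merlin are thus the only ones for three
worlds. With more worlds, a rule may attend first to the worst
position, then to the best, then to the second best, and so on,
choosing an end afresh at each step.

\begin{exmp}
In Example~\ref{ex-water}, the rule of the worst position gives
$a<b\approx c$, and the rule of the best position gives
$a\approx c<b$. Either way the pump stays ahead of the valve.
\end{exmp}

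\subsection{The size of a pedigree}

Counting the states of a smallest scheme is a form of the compilation
problem of~\cite{CLMR09}. A {\em parking function} of length $n$ is a
sequence of $n$ positive integers whose $i$th smallest entry is at
most $i$ for every $i$. There are $(n+1)^{n-1}$ of them~\cite{KW66}.
Let $\rho_n$ be the number whose largest entry occurs more than once.

\begin{prop}\label{prop-size}
For each rule of Proposition~\ref{prop-fixed}, the least number of
states of a scheme that computes its verdicts is $n^{n-1}+\rho_n$.
This number is at most $(n+1)^{n-1}$.
\end{prop}

So every one of these rules needs $(n-1)\log_2n+O(1)$ bits. For $n=3$
the number of states is $13$, which is exactly the number of total
pre-orders. For $n=4$ it is $93$, and there are only $75$ total
pre-orders. Generalized belief states have more room, since each level
carries a bit, but they too run out:

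\begin{prop}\label{prop-bare}
Call a binary operation on belief states {\em acceptable} if it is
commutative and associative, commutes with permutations of $W$, and
yields $x<y$ whenever both arguments have $x<y$.
\begin{enumerate}
\item $\mcb(W)$ has an acceptable operation iff $|W|\leq6$.
\item $\mcst(W)$ has an acceptable operation iff $|W|\leq3$.
\end{enumerate}
When an acceptable operation exists, an idempotent one does.
\end{prop}

The operations we construct for small $W$ use the conflict bits as
storage, and serve only to show that the bounds are sharp. The
practical point is that, with three independent propositional
variables, acceptable fusion requires a pedigree even when all sources
are equally credible. $\AGR$, which gives up Pareto, needs none in
that case~\cite[Proposition 18]{ML02}.

\section{Conclusion}

For finitely many source types, we have determined the verdicts of all
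language-independent operators that preserve agreement. They come from
scoring systems, whose finite and infinite ties give a numerical
account of agnosticism and conflict. Finite pedigrees leave only the
extreme-score rules. For equally credible strict rankings we have
counted the faithful ones and the states they need.

We have not classified the neutral operators on a fixed set of worlds
when pedigrees are unbounded. Example~\ref{ex-majority} shows that
thresholds will have to appear in the answer. Nor have we classified
the operators that keep shared strict verdicts but may break shared
ties, although Propositions~\ref{prop-forced} and~\ref{prop-bare}
already apply to them.

\newpage
\appendix

\section{Proofs}\label{app-proofs}

We write $NP$ for the sum of $N$ copies of a profile $P$, and $Na$ for
the $\oplus$-sum of $N$ copies of a state $a$. As in any finite
semigroup, a finite scheme has an $N\geq1$ such that
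$Na\oplus Na=Na$ for all states $a$. For this $N$, the state $[NP]$
depends only on the set of sources that occur in $P$.

\setcounter{prop}{0}

\begin{prop}
A relation $\prec$ is a belief state iff $W$ has a partition
$\langle W_1,\ldots,W_k\rangle$ such that $\prec$ is either full or
empty on each $W_i$ and, for $x\in W_i$ and $y\in W_j$ with $i\neq j$,
$x\prec y$ iff $i<j$.
\end{prop}
\begin{pf}
This is Proposition 7 of~\cite{ML02}.
\end{pf}

\begin{prop}
Suppose $|W|\geq4$ and all conflict-free states over $W$ are
admissible at each of two ranks. No neutral operator over $W$ that is
computed by a finite scheme both satisfies Pareto and has the verdicts
of $\AGR$ on all profiles of two conflict-free sources of different
ranks.
\end{prop}
\begin{pf}
Suppose $F$ is such an operator. Call a source {\em high} if it has
the higher rank and consists of two agnostic levels, each with at
least two worlds. Call it {\em low} if it is a strict ranking of the
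lower rank. Let $X$ be the set of all high and low sources. With $N$
as above, put $G(S)=F(NS)$ for non-empty $S\subseteq X$. Then $G$ is
neutral and $G(S\cup S')=F(NS+NS')$. By Pareto, the sets $S$ with
$x<y$ in $G(S)$ are closed under union, and they include every $S$
with $x<y$ in $F(S)$.

For $x\neq y$, let $H_{xy}$ be the union of these sets. It contains
every low source, since we can pair it with a high source that has
$x<y$. It contains every high source that ties $x$ and $y$, since we
can pair it with a low source that has $x<y$. In particular it is
non-empty, and $x<y$ in $G(H_{xy})$. By neutrality, all the sets
$H_{xy}$ have the same size, and $H_{xy}$ is invariant under the
permutations that fix $x$ and $y$.

Take a third world $z$. In $G(H_{xy})$, either $x<z$ or $z<y$. Suppose
$x<z$. By invariance, $x<z'$ for every $z'\neq x$. Hence
$H_{xy}\subseteq H_{xz'}$, and the two sets are equal because they
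have the same size. Every high source ties $x$ with some $z'\neq x$,
so it lies in $H_{xy}$. Thus $H_{xy}=X$. If instead $z<y$, the same
argument gives $H_{xy}=H_{z'y}$ for all $z'\neq y$, and again
$H_{xy}=X$. But $X$ is invariant under exchanging $x$ and $y$, so
$G(X)$ cannot have $x<y$.
\end{pf}

\begin{prop}
For any finite set of admissible types, a language-independent
operator satisfies agreement iff it has the same verdicts as $F_u$ for
some scoring system $u$.
\end{prop}
\begin{pf}
$(\Longleftarrow)$ Let $u=(u_1,\ldots,u_k)$ and fix $x,y$. The
{\em stopping index} of a profile is the first $i$ at which $U_i(x)$
and $U_i(y)$ are not the same real number, or $k+1$ if there is none.
Suppose $P$ and $Q$ give the same verdict. Let $i$ be the smaller of
their stopping indices, say that of $P$. Before $i$, the totals of $x$
and $y$ in $P+Q$ are finite and equal.

If the common verdict is a tie, then either $i=k+1$, or both $i$th
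totals are infinite in $P$ and hence in $P+Q$. So $P+Q$ gives a tie.
If the verdict is $x<y$, then $U_i(x)<U_i(y)$ in $P$, while in $Q$
these totals either satisfy the same inequality or are finite and
equal. Since $u_i$ uses infinities of only one sign, the inequality is
strict in $P+Q$. The verdict $y<x$ is symmetric.

$(\Longrightarrow)$ Let $F$ be language independent and satisfy
agreement. We first show that a verdict depends only on how often each
of the two worlds occupies each cell. We then build $u$ one function
at a time.

A {\em record} is a non-zero vector in $\Q_{\geq0}^C$. It {\em lies
in} $T\subseteq C$ if its support is contained in $T$. Two records
{\em match} if, for each type, they have the same sum over the cells
of that type. The record of a world $x$ in a profile counts, for each
cell $c$, the sources with $s(x)=c$. Any two worlds in one profile
have matching records.

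\begin{lem}\label{lem-records}
Each class of matching records carries a total pre-order $\unlhd$,
with strict part $\lhd$ and ties $\approx$, such that:
\begin{enumerate}
\item The verdict of $F(P)$ on $x,y$ is the verdict of $\unlhd$ on
their records.
\item If $(p,q)$ and $(p',q')$ have the same verdict, then
$(p+p',q+q')$ has it too.
\item Multiplying both records by a positive rational does not change
the verdict.
\item If $p\unlhd q$ and $r\in\Q_{\geq0}^C$, then $p+r\unlhd q+r$.
\end{enumerate}
\end{lem}
\begin{pf}
Given a list of types $t_1,\ldots,t_m$, let $C_i$ be the set of cells
of $t_i$. Let $Q$ be the profile over $C_1\times\cdots\times C_m$
whose $i$th source is the $i$th projection. Every integer record with
the corresponding sums is the record of a world of this product. Two
worlds with the same record differ by a permutation of coordinates of
equal type. Such a permutation fixes $Q$, so it preserves $F(Q)$ and
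maps each of its levels to itself. The two worlds are therefore tied,
and $F(Q)$ induces a total pre-order $\unlhd$ on these integer
records. By language independence, the order of the list of types does
not matter.

For (1), let $P=\{s_1,\ldots,s_m\}$ be a profile over $W$ with these
types. Let $\pi_j:W^m\to W$ be the $j$th projection, with indices
taken modulo $m$. Define profiles over $W^m$ by
\[
 P_j=\{s_i\circ\pi_j: 1\leq i\leq m\},\qquad
 Q_j=\{s_i\circ\pi_{i+j}:1\leq i\leq m\}.
\]
Here $P_j$ is the pullback of $P$ along $\pi_j$, and $Q_j$ is the
pullback of $Q$ along the onto map
$(z_1,\ldots,z_m)\mapsto(s_i(z_{i+j}))_i$. Consider the worlds
$(x,\ldots,x)$ and $(y,\ldots,y)$. On this pair, every $F(P_j)$ gives
the verdict of $F(P)$ on $x,y$, and every $F(Q_j)$ gives the verdict
of $F(Q)$ on $(s_i(x))_i$ and $(s_i(y))_i$. But
\[
 P_1+\cdots+P_m=Q_1+\cdots+Q_m,
\]
so the two verdicts are equal by agreement. This proves (1).

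For (2) with integer records, realize $(p,q)$ by worlds $x,y$ in a
profile over $W$, and $(p',q')$ by $x',y'$ in a profile over $W'$.
Pull both profiles back to $W\times W'$, add them, and apply agreement
to $(x,x')$ and $(y,y')$. In particular, $(Np,Nq)$ has the verdict of
$(p,q)$ for every positive integer $N$. We may thus extend $\unlhd$ to
rational records by clearing denominators, and (2) and (3) hold.

For (4), we may assume $r\neq0$. If $p\approx q$, apply (2) with
$(r,r)$. If $p\lhd q$ and $q+r\lhd p+r$, then (2) gives
$p+q+r\lhd p+q+r$, which is absurd.
\end{pf}

A scoring system $u=(u_1,\ldots,u_k)$ gives a record $p$ the totals
$u_i\cdot p$, where $0\cdot(\pm\infty)=0$, and hence a score vector.
Call a matching pair $(p,q)$ {\em open} if $u_i\cdot p$ and
$u_i\cdot q$ are finite and equal for every $i$. Openness is symmetric
and transitive, and open pairs are closed under addition and under
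multiplication by positive rationals. Call $u$ {\em correct} if its
score vectors give the verdict of $\unlhd$ on every matching pair that
is not open. The empty system is correct.

\begin{lem}\label{lem-step}
If $u$ is correct and some open pair is not tied under $\unlhd$, then
there is a score function $u'$ such that $(u,u')$ is correct and its
open pairs form a proper subset of those of $u$.
\end{lem}
\begin{pf}
Appending $u'$ does not affect the verdict on pairs that are not open,
so we need only examine pairs that are open for $u$.

The open pairs with $p\lhd q$ are closed under addition. By adding
finitely many of them, we obtain one, $p_0\lhd q_0$, whose supports
$T$ and $H$, respectively, satisfy the following:
\begin{equation}\label{eq-max}
 \mbox{if $(p,q)$ is open and $p\lhd q$, then $p$ lies in $T$ and $q$
 lies in $H$.}
\end{equation}
The midpoint $z=(p_0+q_0)/2$ forms an open pair with each of $p_0$ and
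$q_0$, and either $p_0\lhd z$ or $z\lhd q_0$. Its support is
$T\cup H$, so (\ref{eq-max}) gives $T\subseteq H$ or $H\subseteq T$.

We will use the following construction twice. Suppose $(p,q)$ is open,
$p$ lies in $T$, and $q$ does not. After scaling the pair down, we may
assume that $r=p_0-p$ is non-negative. Put $q^*=q+r$. Then
$(p_0,q^*)=(p+r,q+r)$ is open, hence so is $(q^*,q_0)$, and $q^*$ does
not lie in $T$.

{\bf Case 1}: $T\subsetneq H$. Let $u'$ be $0$ on $T$ and $+\infty$
elsewhere. Consider an open pair $(p,q)$. If both records lie in $T$,
it stays open. If neither does, it is tied by (\ref{eq-max}), as
$(u,u')$ predicts. Suppose $p$ lies in $T$ and $q$ does not. We must
show $p\lhd q$. By (\ref{eq-max}), $q\lhd p$ is impossible. If
$p\approx q$, then $p_0\approx q^*$ by Lemma~\ref{lem-records}(4).
Also $q^*\approx q_0$, since neither lies in $T$. This contradicts
$p_0\lhd q_0$. So $(u,u')$ is correct, and $(p_0,q_0)$ is no longer
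open.

{\bf Case 2}: $H\subsetneq T$. Let $u'$ be $0$ on $H$ and $-\infty$
elsewhere. Properties (2)--(4) of Lemma~\ref{lem-records} also hold
for the reverse of $\unlhd$, and Case 1 applied to the reverse gives
the result.

{\bf Case 3}: $T=H$. By (\ref{eq-max}), an open pair is tied unless
both records lie in $T$. No open pair has exactly one record in $T$,
for then $q^*$ would be tied with both $p_0$ and $q_0$. Now let
\begin{align*}
 V&=\{q-p:(p,q)\mbox{ is open and both lie in }T\},\\
 K&=\{q-p:(p,q)\mbox{ is open, both lie in }T,\mbox{ and }p\unlhd q\}.
\end{align*}
$V$ is a subspace of $\Q^T$. The set $K$ contains $0$ and is closed
under positive rational multiples. It is closed under addition because
$p\unlhd q$ and $p'\unlhd q'$ imply $p+p'\unlhd q+p'\unlhd q+q'$.

We claim that $p_0-q_0\notin K$. Suppose instead that $p_0-q_0=q-p$,
where $p\unlhd q$ and both lie in $T$. For an integer $J\geq1$, put
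\[
 z_j=q_0+\frac{j}{J}(p_0-q_0),\qquad 0\leq j\leq J.
\]
Since $p_0$ and $q_0$ both have support $T$, the coordinates of the
$z_j$ in $T$ have a positive lower bound independent of $J$. For large
$J$, every $r_j=z_j-p/J$ is therefore non-negative. By
Lemma~\ref{lem-records}, for $j<J$,
\[
 z_j=r_j+p/J\ \unlhd\ r_j+q/J=z_{j+1}.
\]
Hence $q_0\unlhd p_0$, a contradiction.

The real convex cone generated by $K$ also omits $p_0-q_0$. Otherwise,
by Carath\'eodory's theorem, this vector would be a non-negative
combination of linearly independent members of $K$, and the
coefficients would be rational. A convex cone that is not the whole of
a finite-dimensional real space is contained in a closed half-space
through the origin. So there is a non-zero linear functional $\ell$ on
the real span of $V$ with $\ell\geq0$ on $K$. Extend $\ell$ to $\R^T$.
Let $u'$ be given by the coefficients of $\ell$ on $T$, and be
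$+\infty$ elsewhere.

An open pair with neither record in $T$ is tied, as $(u,u')$ predicts.
If both lie in $T$ and $\ell(p)<\ell(q)$, then $p-q\notin K$, so
$p\lhd q$, again as predicted. If $\ell(p)=\ell(q)$, the pair stays
open. Thus $(u,u')$ is correct. As $\ell$ does not vanish on $V$, some
pair is no longer open.
\end{pf}

Start with the empty system and apply Lemma~\ref{lem-step} as long as
possible. To see that this stops, let $D$ be the set of cells on which
all the current score functions are finite. Let $L$ be the space of
$v\in\Q^D$ that sum to zero on each type and satisfy $u_i\cdot v=0$
for all $i$. The open pairs are exactly the pairs of records lying in
$D$ whose difference is in $L$. Each step can only shrink $D$ and $L$,
and must shrink one of them, so $|D|+\dim L$ decreases.

The final system is correct, and all its open pairs are tied. It
therefore gives the verdict of $\unlhd$ on every matching pair. By
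Lemma~\ref{lem-records}(1), $F$ and $F_u$ have the same verdicts.
\end{pf}

\begin{prop}
A language-independent operator satisfies Pareto, deference, and
persistence iff it equals $F_u$ for some scoring system $u$.
\end{prop}
\begin{pf}
$(\Longleftarrow)$ Pareto follows from Proposition~\ref{prop-main}. If
$F_u(P)$ is agnostic on $x,y$, all their totals in $P$ are finite and
equal. Adding these to the totals in $Q$ does not change the status of
the pair, which gives deference. If the pair is in conflict for both
$P$ and $Q$, then in $P+Q$ its totals are finite and equal before the
smaller stopping index and are both infinite at it. This gives
persistence.

$(\Longrightarrow)$ The three conditions imply agreement, so the
preceding construction applies. Call a cell $c$ {\em marked} if
$x\prec x$ in $F(\{s\})$ when $s(x)=c$. This does not depend on the
choice of $s$ and $x$, because every source is a pullback of the
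identity map on the cells of its type. Applying deference and
persistence to the pair $x,x$, induction on the size of $P$ shows that
$x\prec x$ in $F(P)$ iff $x$ occupies a marked cell in some source of
$P$.

We claim that the construction gives only finite scores to an unmarked
cell $c$. Suppose this holds before some step, and scale the pair
$p_0\lhd q_0$ of that step to integers. Realize it by $x,y$ in a
profile over $W$, and take a source $s$ over some $W'$ with $s(z)=c$.
Pull both back to $W\times W'$. The value of $F$ on the pulled-back
$s$ is agnostic on $(x,z),(y,z)$. Deference gives
$p_0+1_c\lhd q_0+1_c$, where $1_c$ is the unit vector of $c$. This
pair is open, so $c\in T\cap H$ by (\ref{eq-max}). In all three cases
$u'$ is finite on $T\cap H$, which proves the claim.

Append to the final system a function that is $+\infty$ on the marked
cells and $0$ elsewhere, and call the result $u$. The score vector of
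$x$ now ends in an infinite entry iff $x\prec x$ in $F(P)$. No verdict
has changed. Indeed, two worlds whose records were still open lie on
the same level of $F(P)$, so both or neither occupy a marked cell, and
their new totals are equal. Thus $F(P)$ and $F_u(P)$ have the same
ordered levels, and the same levels are conflicted.
\end{pf}

\begin{prop}
Let $u$ list $b_r,d_r$ for each rank $r$, from the highest rank to the
lowest. Then $F_u$ satisfies agreement, and $F_u(P)=\AGR(P)$ whenever
the sources in $P$ have distinct ranks.
\end{prop}
\begin{pf}
Agreement follows from Proposition~\ref{prop-main}. Suppose the ranks
in $P$ are distinct, so that $\AGR$ needs no closure. Then $\AGR(P)$
gives $x,y$ the status they have in the highest source $s$ that is not
agnostic on them, and is agnostic if there is no such source.

A rank that is absent from $P$, or whose source is agnostic on $x,y$,
gives them finite and equal totals. So if there is no such $s$, then
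$F_u(P)$ is agnostic too. Otherwise let $r$ be the rank of $s$. If $s$
puts $x$ and $y$ on different levels, $b_r$ decides the comparison as
$s$ does. If $s$ has them in conflict, their $b_r$-totals are equal
and their $d_r$-totals are both infinite, so they are in conflict in
$F_u(P)$.
\end{pf}

\begin{prop}
Every extreme-score rule is language independent and satisfies
agreement. If $F$ is any operator with these two properties, the
following are equivalent:
\begin{enumerate}
\item Over each $W$, some idempotent scheme computes the verdicts of
$F$.
\item Over each $W$, some finite scheme computes the verdicts of $F$.
\item $F$ has the verdicts of an extreme-score rule.
\end{enumerate}
\end{prop}
\begin{pf}
Call a scoring system {\em pure} if all its finite scores are $0$. In
a pure system, a score vector is a string of zeros, possibly followed
by one infinite entry. Pure systems and extreme-score rules give the
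same verdicts, by the following translations. Given $w$, list its
non-zero values by decreasing absolute value. For each value $v$, take
the function that is infinite, with the sign of $v$, on $w^{-1}(v)$,
and $0$ elsewhere. Conversely, given a pure system
$(u_1,\ldots,u_k)$, let $i$ be the first index at which $u_i(c)$ is
infinite and put $w(c)=\pm(k+1-i)$, with the sign of $u_i(c)$. Put
$w(c)=0$ if there is no such index.

Hence extreme-score rules satisfy agreement, and they are clearly
language independent.

For $(3)\Rightarrow(1)$, let a state be a map from $W$ to the values
of $w$, and let $\oplus$ keep the value of greater absolute value at
each world. For $(1)\Rightarrow(2)$, note that there are finitely many
sources over $W$, so an idempotent scheme has finitely many states of
the form $[P]$. The others can be discarded. For $(2)\Rightarrow(3)$
we use the following lemma.

\begin{lem}\label{lem-sets}
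If an operator over $W$ satisfies agreement and its verdicts are
computed by a finite scheme, then its verdicts on $P$ depend only on
the set of sources that occur in $P$.
\end{lem}
\begin{pf}
Take $N$ as at the start of this appendix. By agreement, $P$ and $NP$
receive the same verdicts, and $[NP]$ depends only on that set.
\end{pf}

It suffices to show that Case 3 of Lemma~\ref{lem-step} never occurs,
since the other cases produce a pure system. Suppose $p_0\lhd q_0$ and
both have support $T$. Take $W$ with $|C|+2$ worlds, two of which are
$x$ and $y$. For each ordered pair of cells $c,d\in T$ of the same
type, possibly equal, choose a source $s_{cd}$ with $s_{cd}(x)=c$ and
$s_{cd}(y)=d$. In the profile containing each $s_{cd}$ once, $x$ and
$y$ have equal records, so they are tied.

Now let $m_t$ be the common sum of $p_0$ and $q_0$ over the cells of
type $t$. For $c,d$ of type $t$, give $s_{cd}$ the multiplicity
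$Jp_0(c)q_0(d)/m_t$, where the positive integer $J$ clears all
denominators. These multiplicities are positive, and the records of
$x$ and $y$ become $Jp_0$ and $Jq_0$. So $x<y$, contradicting
Lemma~\ref{lem-sets}.
\end{pf}

\begin{prop}
For strict rankings of one rank over $n\geq2$ worlds, every neutral,
faithful operator that satisfies agreement and is computed by a finite
scheme has the verdicts of an extreme-score rule with
$w(1)<\cdots<w(n)$. Each such rule has these properties. Up to
verdicts, there are exactly $2^{n-2}$ of them.
\end{prop}
\begin{pf}
Such a rule is faithful because $w$ is increasing, and it has the
other properties by Proposition~\ref{prop-finite} and its proof.
Conversely, let $F$ have the four properties. By Lemma~\ref{lem-sets},
we may treat profiles as sets of bijections $s:W\to\{1,\ldots,n\}$,
and agreement applies to unions of sets.

An {\em arc} is a pair $(i,j)$ of distinct positions, with {\em tail}
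$i$ and {\em head} $j$. For $x\neq y$, the {\em $xy$-arcs} of a set
$S$ are the pairs $(s(x),s(y))$ with $s\in S$. Let $A$ be the set of
these arcs. The images of $S$ under the permutations fixing $x$ and
$y$ all receive the same verdict on $x,y$. Their union is the set of
all rankings whose $xy$-arc is in $A$. By agreement, the verdict is
therefore a function of $A$, and by neutrality it is the same function
for every pair. Call $A$ {\em winning}, {\em losing}, or {\em tied} as
the verdict is $x<y$, $y<x$, or a tie.

Each of these three families is closed under union. Reversing all arcs
exchanges winning and losing, so a set that is closed under reversal
is tied. By faithfulness, a single arc $(i,j)$ is winning iff $i<j$.

\begin{lem}\label{lem-end}
Every interval $I$ of at least two positions has an endpoint $e$ such
that, for every set $A$ of arcs within $I$:
\begin{enumerate}
\item If $e$ occurs in $A$ both as a head and as a tail, $A$ is tied.
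\item If $e$ occurs as a head but not as a tail, then $A$ is winning
if $e=\max I$ and losing if $e=\min I$.
\end{enumerate}
\end{lem}
\begin{pf}
If $|I|=2$, either endpoint will do, by the remarks above. Suppose
$|I|\geq3$, and let $H$ be the largest winning set of arcs within $I$.
Take distinct worlds $x,y,z$. Let $S$ consist of all rankings with
$(s(x),s(y))\in H$ and $s(z)\in I$. Its set of $xy$-arcs is $H$, so
$x<y$ in $F(S)$. Hence $x<z$ or $z<y$.

Suppose $x<z$. Then the $xz$-arcs of $S$ belong to $H$. That is,
$(i,j)\in H$ implies $(i,k)\in H$ for every $k\in I\setminus\{i,j\}$.
So $H$ consists of all arcs within $I$ whose tail is in some set $T$.
Faithfulness puts every position of $I$ except $e=\max I$ in $T$. Also
$T\neq I$, since the set of all arcs within $I$ is tied. Thus
$T=I\setminus\{e\}$. It follows that a set with $e$ as a tail is not
winning, and a set with $e$ as a head is not losing. This proves (1).

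For (2), suppose $e$ occurs in $A$ as a head only, and suppose for a
contradiction that $A$ is tied. Let $B$ be the set of all arcs within
$T$. It is non-empty and tied, so $A\cup B$ is tied. Let $S'$ consist
of all rankings with $(s(x),s(y))\in A\cup B$ and $s(z)\in I$. Its set
of $xy$-arcs is $A\cup B$, so $x\approx y$ in $F(S')$. Its $yz$-arcs
have $e$ as a tail, because of $A$, and as a head, because of $B$. By
(1), $y\approx z$, and so $x\approx z$. The set $Z$ of $xz$-arcs of
$S'$ is therefore tied. Now $Z\subseteq H$, since $x$ is never at $e$.
Moreover, $Z$ contains $(i,e)$ for every $i\in T$, since $y$ can be
placed at another position of $T$. Hence $H=Z\cup B$ is tied, a
contradiction.

If instead $z<y$, the $zy$-arcs of $S$ belong to $H$. Then $H$
consists of all arcs within $I$ whose head is not $e=\min I$.
Reversing both the order of the positions and all verdicts turns this
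into the previous case.
\end{pf}

Put $I_1=\{1,\ldots,n\}$. For $k<n$, let $e_k$ be the endpoint of
$I_k$ given by the lemma, and put $I_{k+1}=I_k\setminus\{e_k\}$. Let
$e_n$ be the remaining position. Define $w(e_k)=n-k$ if
$e_k=\max I_k$, and $w(e_k)=-(n-k)$ otherwise. Then $w$ is strictly
increasing and its absolute values are distinct.

Given a set $S$ and worlds $x\neq y$, let $k$ be the least index such
that $x$ or $y$ occupies $e_k$ in some member of $S$. Then $k<n$, and
the $xy$-arcs of $S$ are within $I_k$. By the lemma, the worlds are
tied if both occupy $e_k$. If only one does, it is the less likely of
the two when $e_k=\max I_k$ and the more likely when $e_k=\min I_k$.
These are the verdicts of the extreme-score rule of $w$.

It remains to count. For any increasing $w$ that defines a rule,
listing the positions by decreasing $|w|$ removes an endpoint at each
step, and the verdicts are as just described. Every sequence of
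choices of endpoints arises in this way. The choice in $I_{n-1}$ does
not affect the verdicts, which leaves $2^{n-2}$ sequences. Suppose two
of them first differ at $I_k$, where $|I_k|\geq3$. The set of all arcs
within $I_k$ whose tail is not $\max I_k$ is winning for the sequence
that chooses $\max I_k$. It has $\min I_k$ as both a head and a tail,
so it is tied for the other. Hence the $2^{n-2}$ rules are distinct.
\end{pf}

\begin{prop}
For each rule of Proposition~\ref{prop-fixed}, the least number of
states of a scheme that computes its verdicts is $n^{n-1}+\rho_n$.
This number is at most $(n+1)^{n-1}$.
\end{prop}
\begin{pf}
Let $e_1,\ldots,e_n$ be the sequence of the rule. For a profile $P$,
let $g_P(x)$ be the least $k$ such that some source in $P$ puts $x$ at
$e_k$. Then $g_{P+Q}$ is the pointwise minimum of $g_P$ and $g_Q$, and
single sources give all the bijections $W\to\{1,\ldots,n\}$.

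The functions $g_P$ are exactly the parking functions indexed by $W$.
Indeed, a positive integer function $g$ is a parking function iff
$g\leq\sigma$ pointwise for some such bijection $\sigma$. This holds
for $g_P$. Conversely, suppose $g\leq\sigma$. For each $x$, exchanging
the values $\sigma(x)$ and $g(x)$ in $\sigma$ gives a bijection
$\sigma_x\geq g$ with $\sigma_x(x)=g(x)$. So $g$ is the pointwise
minimum of the $\sigma_x$.

Let $\bar g$ be obtained from $g$ by raising its largest entry to $n$
if that entry occurs only once, and let $\bar g=g$ otherwise. Call the
resulting parking functions {\em reduced}. Those with an entry $n$
consist of a world and a parking function on the other $n-1$ worlds,
so there are $n\cdot n^{n-2}$ of them. The others number $\rho_n$. It
remains to show that the reduced functions are the states of a
smallest scheme.

Define the {\em data} of $g$ on a pair $x\neq y$ to be
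$\min(g(x),g(y))$ together with the set of those of $x,y$ that attain
it. The functions $g$ and $\bar g$ have the same data. The data on all
pairs give $g(x)$ for every $x$ except a unique maximizer, and so they
determine $\bar g$. On each pair, the data of $g_P$ determine the
verdict, and the data of $g_P$ and $g_Q$ determine those of $g_{P+Q}$.
Hence $\bar g_P\oplus\bar g_Q=\bar g_{P+Q}$ defines an idempotent
scheme on the reduced functions that computes the rule.

For the lower bound, suppose $\bar g_P\neq\bar g_Q$, and take a pair
$x,y$ on which their data differ. If the minima are equal, the sets
attaining them differ, and so do the verdicts. Otherwise we may assume
that $g_P$ has the smaller minimum $k$ and attains it at $x$. Note
that $k<n$. Let $s$ put $y$ at $e_k$ and $x$ at $e_n$. Then $x,y$ are
tied for $P+\{s\}$ and not for $Q+\{s\}$. In both cases, any scheme
that computes the verdicts must have $[P]\neq[Q]$.
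\end{pf}

\begin{prop}
Call a binary operation on belief states {\em acceptable} if it is
commutative and associative, commutes with permutations of $W$, and
yields $x<y$ whenever both arguments have $x<y$.
\begin{enumerate}
\item $\mcb(W)$ has an acceptable operation iff $|W|\leq6$.
\item $\mcst(W)$ has an acceptable operation iff $|W|\leq3$.
\end{enumerate}
When an acceptable operation exists, an idempotent one does.
\end{prop}
\begin{pf}
Let $n=|W|$, and let $\mathcal{D}$ be $\mcb(W)$ or $\mcst(W)$. An
ordered partition with $k$ levels underlies $2^k$ members of $\mcb(W)$
and one member of $\mcst(W)$.

$(\Longrightarrow)$ Suppose $n\geq3$ and $\oplus$ is acceptable on
$\mathcal{D}$. A belief state ties $x$ and $y$ iff it is fixed by
exchanging them. If two states are fixed by this exchange, so is their
fusion. Hence $\oplus$ keeps shared ties as well as shared strict
verdicts. Regard $\mathcal{D}$ as a finite scheme for strict rankings,
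with $[s]=s$ and $\beta$ the inclusion. Its operator is neutral and
faithful and satisfies agreement, so Proposition~\ref{prop-fixed}
applies.

Fix two worlds. For $2\leq j\leq n-1$, consider the function that is
$j$ on these two worlds and $1$ on all others. These are $n-2$
distinct reduced parking functions. By the preceding proof, profiles
realizing them have distinct states. All these states have the same
two levels, in the same order, since the order depends only on $e_1$.
So $n-2\leq4$ for $\mcb(W)$, and $n-2\leq1$ for $\mcst(W)$.

$(\Longleftarrow)$ For $n=1$, take the union of relations. For
$n\geq2$, let $(M,\oplus)$ be the scheme of reduced functions for the
rule with $e_k=k$. It is idempotent, commutes with permutations, and
keeps shared verdicts. The levels of a reduced function are its level
sets, in increasing order of value.

Fix an ordered partition with $k$ levels. A reduced function with
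these levels is given by its values $1=v_1<\cdots<v_k$. Which
sequences occur depends only on the sizes of the levels. At least one
occurs: let $v_i$ be one more than the number of worlds on earlier
levels. If the last level is a singleton, then $v_k=n$, and there are
at most $\binom{n-2}{k-2}$ sequences. Otherwise $v_k<n$, and there are
at most $\binom{n-2}{k-1}$. For $n\leq3$ these bounds are at most $1$.
For $n\leq6$ they are at most $1$ when $k=1$, at most $4$ when $k=2$,
and at most $6$ when $k\geq3$, and so never exceed $2^k$.

For each list of level sizes, we can therefore encode the sequences
that occur by distinct patterns of conflicted levels allowed in
$\mathcal{D}$. This identifies $M$ with a subset of $\mathcal{D}$, in
a way that preserves verdicts and commutes with permutations. For each
list of sizes, send every unused pattern to one fixed used pattern.
This gives a map $\theta:\mathcal{D}\to M$ that fixes $M$, preserves
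verdicts, and commutes with permutations. Define
\[
 a*b=\begin{cases}
   a & \mbox{if }a=b,\\
   \theta(a)\oplus\theta(b) & \mbox{otherwise.}
 \end{cases}
\]
This operation is idempotent and commutative, commutes with
permutations, and keeps shared verdicts. Finally, unless $a=b=c$, both
$(a*b)*c$ and $a*(b*c)$ equal
$\theta(a)\oplus\theta(b)\oplus\theta(c)$, because $\theta$ fixes $M$
and $\oplus$ is idempotent. So $*$ is associative.
\end{pf}

\section{Notation key}

\noindent
$W$, $n$: finite set of worlds and its size\\
$\prec$: generalized belief state\\
$\mcb(W)$, $\mcst(W)$: all belief states, conflict-free belief states\\
$x<y$, $x\approx y$: strict verdict, tie

\medskip\noindent
$C$: set of cells of the admissible types\\
$s$, $s(x)$: source, cell in which it puts $x$\\
$P,Q$: profiles\\
$F$: operator\\
$M$, $\oplus$, $[P]$: states of a scheme, their fusion, state of $P$

\medskip\noindent
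$u$, $U_i(x)$, $F_u$: scoring system, total, induced operator\\
$p,q$: records\\
$\unlhd$, $\lhd$: pre-order on matching records, its strict part\\
$w$: scores of an extreme-score rule\\
$e_1,\ldots,e_n$: positions, from most to least extreme\\
$g_P$, $\bar g_P$: parking function of $P$, its reduced form\\
$\rho_n$: number of parking functions with a repeated largest entry

\end{document}
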